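# Finite size effects in the far tail. The averaged eigenvalue density of random sign symmetric matrices and its two crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an $N\times N$ symmetric matrix with zero diagonal and independent uniform signs above it. Its spectrum typically fills a band of half-width $2\sqrt N$, but its averaged eigenvalue density extends to $N-1$. We compute the mass of this density beyond $\lambda$ up to a factor $1+o(1)$, uniformly for $\sqrt N\log N\le\lambda\le N-\delta\sqrt N$, with $\delta>0$ fixed. Two crossovers appear. At $\lambda\asymp N^{3/4}$ the Gaussian rate acquires a correction of order $N$, and the components of the conditioned top eigenvector pass from a Gaussian law, through a quartic law, to pure signs. At $N-\lambda\asymp\sqrt N$ the density breaks into peaks, with a profile given by a Jacobi theta function.

## I. Introduction

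Wigner's first semicircle law [1] concerned the random sign ensemble: the symmetric matrix $S$ with $S_{ii}=0$ and independent uniform signs $S_{ij}$, $i<j$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, divided by $\sqrt N$, have the limiting density $\rho_0(t)=\sqrt{4-t^2}/2\pi$. At finite $N$, however, the averaged eigenvalue density (AED) is a sum of delta peaks, which extend to $\pm(N-1)$.

Dhesi and Ausloos [2] studied the $1/N$ correction to $\rho_0$ with replicas; for rigorous results of this kind see [3,4]. That correction vanishes outside the band. They saw tails in their simulations, called for a formula usable over the whole spectrum, and sought to describe how the peaks broaden and merge.

The tail has been studied with logarithmic accuracy. For fixed $x=\lambda/\sqrt N>2$, Guionnet and Husson [5] proved
$$\mathbb P(\lambda_1\ge\lambda)=e^{-NI(x)+o(N)},\qquad I(x)=\tfrac12\int_2^x\sqrt{t^2-4}\,dt .$$
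This is the rate of the Gaussian Orthogonal Ensemble, whose prefactor is also known [6]. Other entry laws are treated at fixed $x$ in [7,8]. Augeri [9] found the leading exponent for traces of powers, which probe intermediate heights. Chatterjee and Varadhan [10] treated $\lambda\asymp N$ up to $e^{o(N^2)}$.

Here we determine
$$T(\lambda)=\mathbb E\,\#\{i:\lambda_i\ge\lambda\}$$
up to a factor $1+o(1)$, in the range
$$\sqrt N\log N\le\lambda\le N-\delta\sqrt N .\tag{1}$$
Let $\sigma$ be the uniform law on the sphere $|y|^2=N$, and put
$$Z(b)=\int\prod_{i<j}\cosh(by_iy_j)\,\sigma(dy),\qquad \Omega=\int\log(\lambda-t\sqrt N)\rho_0(t)\,dt .$$
Let $b$ minimize $Z(b)b^{N/2}e^{-Nb\lambda/2}$ over $b\ge N^{-1/2}$. We prove
$$T(\lambda)\sim\frac{e^{3/4}\cosh b}{N\sqrt{2\pi b^3\lambda}}\;Z(b)\,e^{\frac N2(1+\Omega+\log b-b\lambda)}\;\Theta ,\tag{2}$$
where, with $\Delta=N-1-\lambda$ and $s=\Delta^2/N$,
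$$\Theta=\sum_{k\in\mathbb Z}e^{-\pi^2k^2s}\cos(2\pi k\zeta),\qquad \zeta=\frac{(N+2)\Delta}4+\frac s4+\frac s2\log\frac{2N}\Delta .\tag{3}$$
We also reduce $Z(b)$, with the same accuracy, to a single-site problem. To our knowledge, neither (2) nor the two crossovers that follow from it were known.

Several ideas are borrowed. Tilting by a spherical integral is due to [5], and combining a tilt with a local limit theorem is due to Bahadur and Ranga Rao [11]. Lemma 1 is an elementary form of the low temperature asymptotics of the spherical model [12]. Proposition 4 is a Laplace approximation in the spirit of [13]. The local estimates adapt a Stein formula for densities [14], conditioning on most edges [15], and Tikhomirov's differential equation [16]. Theta functions have appeared in a local limit law for arithmetic progressions [17].

The plan is as follows. Section II introduces the tilt, and Section III evaluates $Z$. Section IV finds the local law of $\lambda_1$ under the tilt. The results are stated and assembled in Section V. Comments and conclusions follow.

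*Conventions.* Estimates are uniform in the range (1), so we may argue along subsequences. Constants may depend on $\delta$. *Negligible* means $O(N^{-D})$ for every $D$, and an *overwhelming* event has a complement of negligible probability. We write $A\prec A'$ if $|A|\le(\log N)^CA'$, with overwhelming probability when these quantities are random.

## II. One-replica technique

Put $u=y/\sqrt N$, $X=u^{\mathsf T}Su$ and $J(S)=\int e^{NbX/2}\sigma(dy)$. Then $\mathbb EJ=Z(b)$. Thus $Z$ is the one-replica, hyperbolic counterpart of the product of cosines in [2]. Define
$$Q(dy,dS)=Z^{-1}e^{NbX/2}\,\sigma(dy)\,\mathbb P(dS).$$
For an event $\mathcal A$ depending only on $S$,
$$\mathbb P(\mathcal A)=Z\,\mathbb E_Q[\mathbf 1_{\mathcal A}/J].\tag{4}$$
Given $y$, the entries of $S$ are independent signs with means $t_{ij}=\tanh(by_iy_j)$. We call this conditional law $Q_y$, and the law of $y$ we call $\nu$. Set $m(y)=\mathbb E_yX$, so that $\mathbb E_\nu m=2Z'/(NZ)$. Let $v$ be a unit eigenvector for $\lambda_1$.

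**Lemma 1.** *For real symmetric matrices with $b(\lambda_1-\lambda_2)\ge\kappa\to\infty$,*
$$J\sim\sqrt2\,e^{-N/2}b^{-(N-1)/2}e^{Nb\lambda_1/2}\prod_{j\ge2}(\lambda_1-\lambda_j)^{-1/2}.\tag{5}$$
*Under $Q(\cdot\mid S)$, the event $\langle u,v\rangle^2\ge1-2/\kappa$ is overwhelming, and $b\sqrt N(\lambda_1-X-1/b)$ is tight and $\prec1$.*

*Proof.* In the eigenbasis, $u'=(u_2,\dots,u_N)$ has $\sigma$-density $\Gamma(N/2)\pi^{-N/2}(1-|u'|^2)^{-1/2}$. Substitute $u_j=\xi_j/\sqrt{Nb(\lambda_1-\lambda_j)}$. Then
$$\lambda_1-X=\frac{|\xi|^2}{Nb},\qquad |u'|^2\le\frac{|\xi|^2}{N\kappa}.$$
By Stirling's formula, $J$ is asymptotic to the right side of (5) times the standard Gaussian average of $(1-|u'|^2)^{-1/2}\mathbf 1_{|u'|<1}$.

This weight is $1+o(1)$ on $|\xi|^2\le2N$. Along each ray its singularity is integrable, so the region $|\xi|^2>2N$ contributes $O(e^{-cN})$. All claims follow from the concentration of $|\xi|^2$. ∎

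## III. Replica integral of the random sign ensemble

In this section $b\in[N^{-1/2},\log N]$ is arbitrary. Put $w_i=y_i^2$ and
$$\ell(t)=\log\cosh\sqrt t=\sum_{k\ge1}\log(1+t/a_k),\qquad a_k=\pi^2(k-\tfrac12)^2 .$$
With $K(w,w')=\ell(b^2ww')$ and $U=\sum_{i<j}K(w_i,w_j)$, we have $\nu=Z^{-1}e^U\sigma$. Define
$$\omega=(\log N)^8\min\Big(1,\frac1{b^2\sqrt N}\Big),\qquad B=1+\min(Nb^3,1/b).$$
We shall use
$$b\omega\prec N^{-1/4},\qquad (Nb^3+b)\omega^2\prec B\le2N^{1/4},\qquad N^2b^6\omega^4\prec N^{1/2}.\tag{6}$$

### A. A priori bound

**Lemma 2.** *The set $\mathcal G=\{\max_i|w_i-1|\le\omega\}$ is overwhelming under $\nu$.*

*Proof.* Fix $w_3,\dots,w_N$, and hence $w_1+w_2$. The factors of $e^U$ that still vary are $1+cw_1w_2$ and $(1+cw_1w_j)(1+cw_2w_j)$, with $c=b^2/a_k$. So $U$ increases with $w_1w_2$.

Let $L=y_1\partial_2-y_2\partial_1$ and $F=y_1y_2(w_1^{k-1}-w_2^{k-1})$. The monotonicity gives $F\,LU\ge0$. By rotation invariance of $\sigma$, $\mathbb E_\nu LF=-\mathbb E_\nu[F\,LU]\le0$. Hence
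$$\mathbb E_\nu w_1^k\le(2k-1)\mathbb E_\nu[w_1^{k-1}w_2]\le(2k-1)\mathbb E_\nu w_1^{k-1},$$
where the last step uses $\mathbb E_\nu[w_2\mid w_1]=(N-w_1)/(N-1)$. Thus $\mathbb E_\nu e^{w_1/4}\le\sqrt2$, and $\max w_i\le\log^2N$ is overwhelming. This proves the lemma when $Nb^4\le1$.

Otherwise, condition on $w_3,\dots,w_N\le\log^2N$ with $w_1+w_2\le2\log^2N$. Since $\sum_{j\ge3}w_j^2\ge N/2$, the factors with $k=1$ give
$$\partial U/\partial(w_1w_2)\ge cNb^4(\log N)^{-12}.$$
The difference $w_1-w_2$ has an arcsine law weighted by $e^U$. Comparison with the region $|w_1-w_2|\le\omega/2$ shows that $|w_1-w_2|>\omega$ has probability at most $Ne^{-c\log^4N}$. A union bound finishes the proof, because the $w_i$ have average one. ∎

### B. Single-site problem

Consider probability laws $\mu$ on $(0,\infty)$ with mean one that satisfy, for some $\alpha$,
$$\mu(dw)\propto w^{-1/2}e^{g(w)}dw,\qquad g(w)=N\!\int\! K(w,w')\mu(dw')-\tfrac12K(w,w)-\alpha w .\tag{7}$$
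The following lemma is proved in the Appendix.

**Lemma 3.** *Equation (7) has a solution. Every solution has variance $\varsigma^2\le2$, and*
$$\frac{d\mu}{dw}\le\frac{C}{\varsigma\sqrt w}\,e^{-c|w-1|/\varsigma},\qquad \varsigma^2\le\frac{C(1+b)^4}{Nb^4}.\tag{8}$$

Fix any solution. Let $\gamma$ be the $\chi_1^2$ law, and let $\mathrm{KL}$ denote relative entropy. Put
$$\mathcal F=\frac{N^2}2\iint K\,d\mu\,d\mu-\frac N2\int K(w,w)\,d\mu-N\,\mathrm{KL}(\mu|\gamma).$$
Let $\mu_N$ be the empirical law of the $w_i$, and let $r$ be its Kolmogorov distance to $\mu$.

**Proposition 4.** *Uniformly in $b$,*
$$Z(b)\sim\sqrt2\,\Big[\varsigma^2+\frac{Nb^4}{12}\big(\varsigma^2\operatorname{Var}_\mu w^2-\operatorname{Cov}_\mu(w,w^2)^2\big)\Big]^{-1/2}e^{\mathcal F}.\tag{9}$$
*Moreover, under $\nu$,*
$$r\prec N^{-1/2},\qquad m(y)-\mathbb E_\nu m\prec BN^{-1/2},\qquad \mathbb E_\nu m-(N-1)\tanh b\prec B.\tag{10}$$

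*Proof. Change of measure.* Under $\sigma$, the $w_i$ are independent $\gamma$ variables conditioned on $\sum w_i=N$. Let $\mathbb P_*$ be the same construction with $\mu$. Let $f_\gamma,f_\mu$ be the densities of the two unconditioned sums at $N$. Since $\mu_N-\mu$ annihilates affine functions, (7) gives, for any set $\mathcal A$,
$$\int_{\mathcal A}e^Ud\sigma=\frac{f_\mu}{f_\gamma}\,e^{\mathcal F}\,\mathbb E_*[e^D\mathbf 1_{\mathcal A}],\qquad D=\frac{N^2}2\iint K\,d(\mu_N-\mu)^{\otimes2}.\tag{11}$$

*The quadratic term.* Set $\Lambda(w)=\int(w'-w)_+\,d(\mu_N-\mu)(w')$. Then $\int f\,d(\mu_N-\mu)=\int f''\Lambda$, $\Lambda(0)=0$ and $|\Lambda'|\le r$. On $\mathcal G$, only the tails of $\mu$ contribute to $\Lambda$ outside $|w-1|\le\omega$. By (8),
$$\int(1+w)|\Lambda|\,dw\le(\log N)^C\omega^2r+\text{negligible}.\tag{12}$$
The series for $\ell$ gives $\partial_w^2\partial_{w'}^2K=-b^4/3+O(b^6ww')$. Using (6), we obtain on $\mathcal G$
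$$|D+G^2/2|\le N^{3/5}r^2+o(1),\qquad G=\frac{b^2}{\sqrt{12}}\sum_i\big((w_i-1)^2-\varsigma^2\big).\tag{13}$$

*Conditional limit theorem.* By (8), the variables
$$\xi=(w-1)/\varsigma,\qquad \xi'=\sqrt{Nb^4/12}\,\big((w-1)^2-\varsigma^2\big)$$
have bounded third moments, and the density of $\xi$ is bounded in $L^{3/2}$.

Fix $z\in\mathbb R$. The function $t\mapsto\mathbb E_\mu e^{it\xi+iz\xi'/\sqrt N}$ is bounded in $L^3$, by the Hausdorff–Young inequality. Its modulus is at most $1-c\min(1,t^2)+C_z/N$. This follows from Taylor's formula for small $t$, and from the $L^{3/2}$ bound otherwise.

Fourier inversion of its $N$th power now gives a uniform local limit theorem. In particular $f_\mu/f_\gamma\sim\sqrt2/\varsigma$. It also shows that $G$ is asymptotically centered normal under $\mathbb P_*$, with the bounded variance $\operatorname{Var}\xi'-\operatorname{Cov}(\xi,\xi')^2$.

By the same local theorem, either half of the sample has bounded $\mathbb P_*$-density with respect to the product law. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathbb P_*(r>t)\le Ce^{-cNt^2}$.

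*Conclusion.* By (13), the set $\mathcal G\cap\{r>N^{-1/2}\log N\}$ contributes negligibly to $\mathbb E_*e^D$. On the rest of $\mathcal G$ we have $D=-G^2/2+o(1)$. Both $\nu(\mathcal G)$ and $\mathbb P_*(\mathcal G)$ tend to one. This proves (9) and the bound on $r$.

Finally,
$$m(y)=N\iint\partial_bK\,d\mu_Nd\mu_N-\int w\tanh(bw)\,d\mu_N .$$
Here $|\partial_w^2\partial_bK|\le Cb^3w'^2$, and the second derivative of $w\tanh(bw)$ is $O(b)$. By (6) and (12), replacing $\mu_N$ by $\mu$ changes this expression by $\prec BN^{-1/2}$. By Taylor's formula, replacing $\mu_N$ by the point mass at $1$ changes it by $\prec B$. Since $|m|\le N$, (10) follows. ∎

## IV. Perturbation method

From now on $b$ is a minimizer as in Section I. The logarithmic derivative of the minimized function is $\frac N2(\mathbb E_\nu m+1/b-\lambda)$. It is negative at $N^{-1/2}$, because $m\le Nb$. It is positive for $b\ge\log N$, by (10) and the convexity of $\log Z$. So a minimizer exists, Section III applies to it, and
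$$\mathbb E_\nu m+1/b=\lambda.\tag{14}$$
Write $q=\cosh^{-2}b$. Equations (10) and (14) imply
$$\tanh b\sim\lambda/N,\qquad q\sim1-\lambda^2/N^2\ge cN^{-1/2},\qquad b\lambda\to\infty .$$
On $\mathcal G$ we have $1-t_{ij}^2\sim q$, by (6).

### A. The tilted spectrum

**Lemma 5.** *With overwhelming $Q$-probability,*
$$\max_{j\ge2}|\lambda_j|\le C\sqrt N,\quad \lambda_1-\lambda\prec1,\quad\langle u,v\rangle^2=1-o(1),\quad N\|v\|_\infty^2\le2(1+\omega).$$
*Also $\lambda_1-\lambda=X-m(y)+o(\sqrt q)$ in probability.*

*Proof.* Write $\tanh(byy')=byy'k(b^2ww')$, where $k=2\ell'$. The function
$$k(b^2ww')-k(b^2w)k(b^2w')/k(b^2)$$
vanishes when $w=1$ or $w'=1$. Its mixed derivative is $\prec b^2$ for $w,w'\le1+\omega$. Hence, on $\mathcal G$, the matrix $\mathbb E_yS$ differs from a positive rank-one matrix by $\prec1+Nb^3\omega^2\prec N^{1/4}$ in norm.

The centered matrix has independent bounded entries, so $\|S-\mathbb E_yS\|\le C\sqrt N$ is overwhelming. Weyl's inequality gives the first claim.

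Hoeffding's inequality gives $X-m(y)\prec1$. Thus $\lambda_1\ge X\sim\lambda$, and Lemma 1 applies. Together with (10) and (14), it proves the claims on $\lambda_1$ and $\langle u,v\rangle$. Here we use $BN^{-1/2}+1/(b\sqrt N)=o(\sqrt q)$.

Given $S$, the reflection $\tilde u=2\langle u,v\rangle v-u$ preserves the law of $u$. So Lemma 2 applies to both vectors. The last claim follows from $2|\langle u,v\rangle|\,\|v\|_\infty\le\|u\|_\infty+\|\tilde u\|_\infty$. ∎

**Lemma 6.** *With overwhelming $Q$-probability,*
$$\prod_{j\ge2}(\lambda-\lambda_j)\sim e^{3/2}\lambda^{-1}e^{N\Omega}.\tag{15}$$
*Moreover,*
$$\mathbb E_Q\prod_{j\ge2}\big(\lambda-\min(\lambda_j,\lambda/2)\big)\le N^Ce^{N\Omega}.\tag{16}$$

*Proof.* Put $H=S/\sqrt N$ and $x=\lambda/\sqrt N$. We first estimate linear statistics of $H$ for *every* $y$.

For $\frac12\le p<1$, the function $e^{-pt}\tanh e^t$ and its derivative have $L^2$ norm $O((1-p)^{-1/2})$. The same bound follows for the $L^1$ norm of its Fourier transform. Fourier inversion expresses $(\tanh by_iy_j)_{i,j}$ as an integral of the rank-one matrices
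$$\big(\operatorname{sgn}(y_iy_j)\,|by_iy_j|^{p+i\xi}\big)_{i,j},$$
each of trace norm at most $b^pN$. Take $p=1-1/\log N$ if $b\le1$, and $p=\frac12$ otherwise. After removing the diagonal, we find that $\mathbb E_yH$ has trace norm $O(x\sqrt{\log N})$.

Let $f''\in C_c^\infty$, and put $n_k=\int|\xi|^{k-2}|\widehat{f''}(\xi)|\,d\xi$. For $k=2,3,4$, Duhamel's formula bounds the $k$th derivative of $\operatorname{Tr}f$ in one entry by $Cn_k$.

Let $H_0$ have independent uniform entries $\pm N^{-1/2}$ on and above the diagonal. Replace the entries of $H-\mathbb E_yH$ by those of $H_0$, one at a time. Since $|t_{ij}|\le\min(1,b|y_iy_j|)$, the total discrepancy is $O(x^2)$ in the second moments and $O(x)$ in the third. The fourth moments sum to $O(1)$.

The mean spectral distribution of $H_0$ is within $O(1/N)$ of the semicircle in Kolmogorov distance [18]. Also $\|H_0\|\le C$ outside exponentially small probability. Therefore
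$$\Big|\mathbb E_y\operatorname{Tr}f(H)-N\!\int\! f\rho_0\Big|\le C\big(x\sqrt{\log N}\,\|f'\|_\infty+x^2n_2+xn_3+n_4\big).\tag{17}$$
Write $f$ as a difference of convex functions. Talagrand's inequality, as used in [19], shows that $\operatorname{Tr}f(H)$ is sub-Gaussian under $Q_y$, on the scale $C(\|f'\|_\infty+\|f''\|_1)$.

For (15), let $f(t)$ be $\log(1-t/x)+t/x+t^2/2x^2$ times a fixed smooth cutoff equal to one on a large interval. All the norms above are $O(x^{-3})$. Since $x\ge\log N$, the event $\operatorname{Tr}f(H)=N\int f\rho_0+o(1)$ is overwhelming. Now use Lemma 5 and the exact identities
$$\sum_{j\ge2}\lambda_j=-\lambda_1,\qquad\sum_{j\ge2}\lambda_j^2=N(N-1)-\lambda_1^2 .$$
The terms in $\lambda_1$ contribute $\lambda_1/\lambda+\lambda_1^2/2\lambda^2\to3/2$ to the logarithm of the product. This gives (15).

For (16), fix $f_1$ with $f_1''\in C_c^\infty$, with $f_1(t)=\log(1-t)$ near zero, and with $f_1(t)\ge\log(1-\min(t,\frac12))$ everywhere. Take $f=f_1(\cdot/x)$. The bound (17) is then $O(\sqrt{\log N})$, and the sub-Gaussian scale is $O(1)$. Exponentiate and average over $y$. ∎

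The weight $1/J$ varies with $\lambda_1$ on the scale $\eta_0=2/(Nb)$. The rest of this section proves a limit theorem on that scale.

**Proposition 7.** *Divide the $Q$-law of $(\lambda_1-\lambda)/\eta_0$ by $\eta_0(4\pi q)^{-1/2}\Theta$. The resulting measures have uniformly bounded mass on unit intervals and converge vaguely to Lebesgue measure.*

By Poisson summation, $\Theta$ is a periodized Gaussian density. So it is bounded above and away from zero in the range (1).

### B. Coarse scales

**Lemma 8.** *Let $(1+\omega)/N\ll\eta\ll\sqrt q$. Then $Q(|\lambda_1-z|\le\eta)\le C\eta/\sqrt q$ for all $z$. For continuous $\varphi(t)=O((1+t^2)^{-1})$,*
$$\mathbb E_Q\,\varphi\Big(\frac{\lambda_1-\lambda}\eta\Big)=\frac\eta{\sqrt{4\pi q}}\Big(\int\varphi+o(1)\Big).$$

*Proof.* Let $D_{ij}F$ be half the difference between the values of $F$ at $S_{ij}=1$ and at $S_{ij}=-1$. Conditional independence gives
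$$\mathbb E_Q[(X-m)F]=\mathbb E_Q\sum_{i<j}2u_iu_j(1-t_{ij}^2)D_{ij}F .$$
Take $F=\int_{-\infty}^{(\lambda_1-z)/\eta}\varphi$, with $\varphi$ compactly supported. On the event of Lemma 5, second order perturbation theory gives
$$D_{ij}\lambda_1=2v_iv_j+O(\|v\|_\infty^2/\lambda)=o(\eta).$$
Also $\sum_{i<j}4u_iu_jv_iv_j=2+o(1)$, and the sum of the absolute values is at most $2$. The perturbation errors add up to $O(N\|v\|_\infty^2/\lambda)=o(1)$. By the mean value theorem, up to a negligible term,
$$\frac{\eta}{2q}\,\mathbb E_Q[(X-m)F]=\mathbb E_Q\,\varphi\Big(\frac{\lambda_1-z}\eta\Big)+o(1)\,Q(|\lambda_1-z|\le C\eta).$$
The left side is $O(\eta/\sqrt q)$. Choosing $\varphi\ge\mathbf 1_{[-1,1]}$ and taking the supremum over $z$ proves the first claim.

By Lindeberg's theorem, $(X-m)/\sqrt{2q}$ is asymptotically standard normal, and its second moment is bounded. For $z=\lambda$, Lemma 5 then gives
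$$\mathbb E_Q[(X-m)F]=\sqrt{q/\pi}\,\Big(\int\varphi+o(1)\Big).$$
This proves the second claim for compact support. The first claim removes that restriction. ∎

If $b\to0$, we may take $\eta=\eta_0$, and $\Theta\to1$. This proves Proposition 7 in that case.

Now suppose $b\ge c$. Conjugating $S$ by $\operatorname{diag}(\operatorname{sgn}y_i)$, we may assume all $y_i>0$. Then $y_i-1\prec N^{-1/2}$ and $t_{ij}-\tanh b\prec qN^{-1/2}$. The scalar and matrix Bernstein inequalities give
$$S=(\tanh b)\mathbf 1\mathbf 1^{\mathsf T}+W,\qquad\|W\|+\|W\mathbf 1\|_\infty\prec\sqrt{Nq}.\tag{18}$$
It suffices to test Proposition 7 against Schwartz functions $\varphi$ with compactly supported Fourier transform, provided the upper bounds are uniform under translation. Such functions majorize unit intervals, and they determine a translation-bounded measure.

### C. Overlapping peaks: $b\ge c$ and $q\ge N^{-2/5}$

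Here $\Theta\to1$. Set $\epsilon=1/50$ and $n=\lceil N^{1/2+\epsilon}/q\rceil=o(N)$. Fix disjoint index sets $A,A'$ of size $n$. Let $Y$ be the symmetric matrix with entries $S_{ij}-t_{ij}$ between $A$ and $A'$, and zeros elsewhere. Given $y$, the matrix $S'=S-Y$ is independent of $Y$. It satisfies (18) with $W'=W-Y$. Let $(\lambda',v')$ be its top eigenpair.

*The eigenvector.* Write $v'\propto\mathbf 1+z$ with $z\perp\mathbf 1$, and let $P$ project onto $\mathbf 1^\perp$. Then
$$\lambda'z=PW'\mathbf 1+PW'z .$$
Hence $|z|\prec\sqrt q$, and
$$|z-PW'\mathbf 1/\lambda'|\prec qN^{-1/2},\qquad\|z\|_\infty\prec\sqrt{q/N}.\tag{19}$$
Condition on the entries inside $A$. The row sums of $W'$ indexed by $A$ are then independent, with variances $\asymp Nq$. Split $A$ into pairs. By the Berry–Esseen theorem, the two sums in a pair differ by at least $c\sqrt{Nq}$ with probability at least $\frac12$. The Euclidean error in (19) can spoil only $\prec1$ pairs. So, with overwhelming probability, at least $n/10$ disjoint pairs satisfy $|z_i-z_{i'}|\ge c\sqrt{q/N}$.

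*Smoothing.* Put $L=v'^{\mathsf T}Yv'$. We have
$$|\mathbb E[e^{itL}\mid y,S']|\le\exp\Big(-cq\sum_{i\in A,\,j\in A'}\sin^2(2tv'_iv'_j)\Big).$$
Apply $\sin^2\alpha+\sin^2\alpha'\ge\frac12\sin^2(\alpha-\alpha')$ to the pairs just found. For $N^{1-\epsilon/2}\le|t|\le N\log^2N$, the phase differences are $o(1)$, and we obtain
$$|\mathbb E[e^{itL}\mid y,S']|\le\exp(-cq^2n^2t^2/N^3)\le e^{-cN^\epsilon}.\tag{20}$$

*The eigenvalue.* Let $S_\perp$ be the compression of $S$ to $v'^\perp$. Its norm is $\prec\sqrt{Nq}$. Schur's formula reads
$$\lambda_1=\lambda'+L+h^{\mathsf T}(\lambda_1-S_\perp)^{-1}h,\qquad h=Yv'-Lv'.$$
Given $y$ and $S'$, each of the sums $\sum_{i\in A}(Yv')_i^2$ and $\sum_{i\in A'}(Yv')_i^2$ has $n$ independent terms, of size $\prec nq/N$. Thus $|Yv'|^2\prec N^{2\epsilon}/q$. Its deviation from its conditional mean is $\prec n^{3/2}q/N\prec N^{-\epsilon}$.

Also $L^2\prec N^{2\epsilon}/(Nq)$. Replacing the resolvent by $1/\lambda$ costs $\prec N^{2\epsilon-1}(Nq)^{-1/2}$. Consequently
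$$\lambda_1-\tilde\lambda\prec N^{-1-\epsilon},\qquad\tilde\lambda=L+\text{a function of }(y,S').$$

*Conclusion.* Let $\eta=N^{-1+\epsilon/2}$ and $\varphi_0=\varphi(\cdot/\eta_0)$. By Lemma 8, replacing $\lambda_1$ by $\tilde\lambda$ in $\mathbb E_Q\varphi_0(\lambda_1-\lambda)$ costs $\prec N^{-\epsilon}\eta/\sqrt q$. This is $o(\eta_0/\sqrt q)$.

Choose a Schwartz function $k$ with $\hat k=1$ on $[-1,1]$, and put $k_\eta=\eta^{-1}k(\cdot/\eta)$. By (20), replacing $\varphi_0$ by $\varphi_0*k_\eta$ has negligible cost. Finally,
$$\varphi_0*k_\eta(t)=\eta_0k_\eta(t)\int\varphi+O\Big(\frac{\eta_0^2}{\eta^2+t^2}\Big).$$
Return to $\lambda_1$ and apply Lemma 8. This gives $\eta_0(4\pi q)^{-1/2}(\int\varphi+o(1))$. All the upper bounds are uniform under translation, so Proposition 7 holds in this case.

### D. Emerging peaks: $q<N^{-2/5}$

Fix $y$ outside a negligible set, so that the preceding overwhelming events are overwhelming under $Q_y$. The negative entries of $S$ form a random graph with independent edges $e=ij$. Their probabilities are $p_e=(1+e^{2by_iy_j})^{-1}$. Put $p=(1+e^{2b})^{-1}\sim q/4$. By Lemma 2, (10) and (14),
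$$p_e/p-1\prec N^{-1/2},\qquad 2Np/\Delta-1\prec N^{-1/2}.\tag{21}$$

*Reduction to a quadratic form.* Let $M$ be the number of edges, and let $V$ be the empirical variance of the degrees. Set $\tau=N(\lambda_1-\lambda)/4$ and $\kappa=N/\lambda$. Schur's formula at $\mathbf 1/\sqrt N$, with (18), gives
$$\tau-(N\Delta/4-M+\kappa V)\prec q^{3/2}\sqrt N\le N^{-1/10}.$$

Let $\xi_e$ be the centered edge indicators. Let $h_i\prec q\sqrt N$ be the expected degree of $i$ minus the average expected degree. Write $e\sim f$ for unordered pairs of distinct adjacent edges. Then
$$V=\frac1N\sum_ih_i^2+\frac2N\sum_e\xi_e^2+\frac2N\sum_{e\sim f}\xi_e\xi_f+\frac2N\sum_{e=ij}(h_i+h_j)\xi_e-\frac4{N^2}\Big(\sum_e\xi_e\Big)^2 .$$
By Bernstein's inequality, the last two terms and the fluctuation of the second are $\prec N^{-1/10}$. Therefore
$$\tau-(\zeta_y-M+R)\prec N^{-1/10},\tag{22}$$
where
$$R=\frac{2\kappa}N\sum_{e\sim f}\xi_e\xi_f,\qquad\zeta_y=\frac{N\Delta}4+\frac\kappa N\Big(\sum_ih_i^2+2\sum_ep_e(1-p_e)\Big).$$
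The variances of $M$ and $R$ are $\sigma_M^2\sim N^2q/8$ and $\sigma_R^2\sim2Np^2\sim s/2$. Lemma 1, (10) and (14) give $\mathbb E_y\tau\prec\sqrt N$. Hence
$$\zeta_y-\mathbb E_yM\prec\sqrt N,\tag{23}$$
which is $o(\sigma_M)$.

*Separation of $M$ and $R$.* For $|t|\le\log^2N$, put
$$F=e^{i\alpha\sum\xi_e+itR},\qquad\chi(\alpha,t)=\mathbb E_yF,\qquad\psi(\alpha)=\chi(\alpha,0).$$
Let $R_e=\partial R/\partial\xi_e$. It does not depend on $\xi_e$, and $R_e\prec\sqrt{p/N}$. Define $k_e(\alpha)=\mathbb E[\xi_ee^{i\alpha\xi_e}]/\mathbb Ee^{i\alpha\xi_e}$. Its first two derivatives are $O(p)$.

Conditioning on the other edges lets us replace $\xi_eF$ by $k_e(\alpha+tR_e)F$ inside an expectation. It follows that
$$\Big|\partial_\alpha\chi-\frac{\psi'}\psi\chi\Big|\le|t|\,\mathbb E_y\Big|\sum_ek_e'(\alpha)R_e\Big|+Ct^2p\sum_e\mathbb E_yR_e^2\prec p\,\sigma_M .$$
The last step holds because the first sum is a centered linear form in the $\xi_e$, with coefficients $O(p)$.

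For $0\le\alpha'\le\alpha\le\pi$, the product formula for $\psi$ gives
$$|\psi(\alpha)/\psi(\alpha')|\le e^{-\sigma_M^2(\cos\alpha'-\cos\alpha)}.$$
The integral of this bound over $\alpha'\le\alpha$ is $O(\sigma_M^{-2}\log N)$. Variation of constants yields
$$\int_{-\pi}^\pi\sup_{|t|\le\log^2N}|\chi(\alpha,t)-\psi(\alpha)\chi(0,t)|\,d\alpha\prec p/\sigma_M.\tag{24}$$

Next use $R=\frac12\sum\xi_eR_e$. The same conditioning gives
$$\partial_t\chi(0,t)=-t\,\mathbb E_y[\Gamma F]+O\Big(t^2p\sum_e\mathbb E_y|R_e|^3\Big),\qquad\Gamma=\tfrac12\sum_ep_e(1-p_e)R_e^2 .$$
Here $\mathbb E_y\Gamma=\sigma_R^2$. Changing one edge changes $\Gamma$ by $\prec p^{3/2}N^{-1/2}$. The Efron–Stein inequality then gives $\operatorname{Var}\Gamma\prec Np^4$. Thus
$$\chi(0,t)-e^{-\sigma_R^2t^2/2}\prec N^{-3/10}.\tag{25}$$

*Inversion.* We need $\mathbb E_y\varphi(2b\tau)$, since $(\lambda_1-\lambda)/\eta_0=2b\tau$. Only frequencies $|t|\le Cb$ occur. Because $M$ is an integer, (24) applies with $\alpha\equiv-t\pmod{2\pi}$. Also $\int_{-\pi}^\pi|\psi|=O(1/\sigma_M)$.

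So in $\mathbb E_y\varphi(2b(\zeta_y-M+R))$ we may replace $R$ by an independent centered normal variable $R'$ of variance $\sigma_R^2$. The error is $\prec N^{-3/10}/\sigma_M$, uniformly under translation.

The density of $\zeta_y-M+R'$ is $O(1/\sigma_M)$ everywhere, since $\sigma_R\ge c$. It follows that the error in (22) costs $\prec N^{-1/10}/\sigma_M$. Use (23), the local limit theorem for Bernoulli sums, and Poisson summation. At points tending to zero, this density equals
$$\frac1{\sqrt{2\pi}\,\sigma_M}\Big(\sum_ke^{-2\pi^2k^2\sigma_R^2}\cos(2\pi k\zeta_y)+o(1)\Big).$$
Now $b\to\infty$ and $N/(4\sqrt{2\pi}\sigma_M)\sim(4\pi q)^{-1/2}$. This proves Proposition 7 when $s\to\infty$.

*The phase.* For bounded $s$, it remains to show $\zeta_y=\zeta+o(1)$. Here $\lambda_1-\lambda_j=N+O(\sqrt N)$ for $j\ge2$, and $\lambda_1-X-1/b\prec N^{-1/2}$. With the appropriate sign of $v$, these imply $bN|u-v|^2-1\prec N^{-1/2}$. By (18), $|v-\mathbf 1/\sqrt N|\prec\sqrt{q/N}$. Therefore
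$$b\sum_i(y_i-1)^2-1\prec N^{-1/4}.$$
Expanding $p_e$ gives $h_i+2bNp(y_i-1)\prec p$. Hence
$$\frac1N\sum_ih_i^2=4bNp^2+o(1)=bs+o(1).$$
By (21) and (23),
$$\frac2N\sum_ep_e(1-p_e)=\frac\Delta2-\frac s4+o(1).$$
Finally, $\kappa=1+\Delta/N+O(1/N)$ and $b=\frac12\log(2N/\Delta)+o(1)$. Substitution gives the phase in (3). Averaging over $y$ completes the proof of Proposition 7. ∎

## V. The AED in the tail

**Theorem 9.** *Fix $\delta>0$. Uniformly in the range (1), formula (2) holds, with $Z(b)$ given by (9), and $T(\lambda)\sim\mathbb P(\lambda_1\ge\lambda)$. For fixed $c>0$, the expected number of eigenvalues in $[\lambda,\lambda+2c/(Nb)]$ is asymptotic to $(1-e^{-c})T(\lambda)$.*

*Proof.* Put
$$\mathcal Z=e^{3/4}(2b\lambda)^{-1/2}Z(b)\,e^{\frac N2(1+\Omega+\log b-b\lambda)}.$$
The integral $J$ increases with each eigenvalue. On $\{\lambda_1\ge\lambda\}$, lower $\lambda_1$ to $\lambda$, and cap the other eigenvalues at $\lambda/2$. Lemma 1 applies to the new spectrum. By (4), (16) and the Cauchy–Schwarz inequality, every event $\mathcal A$ depending only on $S$ satisfies
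$$\mathbb P(\mathcal A,\ \lambda_1\ge\lambda)\le N^C\mathcal Z\,Q(\mathcal A)^{1/2}.\tag{26}$$
So the matrices violating (15), or the spectral bounds of Lemma 5, contribute a negligible multiple of $\mathcal Z$. This remains true when each is counted $N$ times.

For the other matrices, only $\lambda_1$ can reach $\lambda$. For them, (5) and (15) give
$$Z/J\sim\mathcal Z\exp\Big\{-\Big(1+O\Big(\frac1{b\lambda}\Big)\Big)\frac{\lambda_1-\lambda}{\eta_0}\Big\}.$$
Insert this in (4) and apply Proposition 7. The result is $\mathcal Z\eta_0(4\pi q)^{-1/2}\Theta$, which is (2). Restricting the integral to $[0,c]$ gives the last claim. ∎

For $z\ge0$, define
$$\Psi(z)=\min\Big\{\mathrm{KL}(\mu|\gamma)+\frac{z^4}{24}\Big(\int w^2d\mu\Big)^2:\ \int w\,d\mu=1\Big\},$$
and call the minimizer $\mu_z$.

**Corollary 10.** *Let $\lambda$ satisfy (1), and put $x=\lambda/\sqrt N$.*

*(i) If $x=o(N^{1/8})$, then*
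$$T(\lambda)\sim\frac1{x^2\sqrt{2\pi N}}\exp\Big\{-NI(x)-\frac{3x^4}8+\frac{3x^2}4+\frac32\Big\}.$$

*(ii) If $\lambda N^{-3/4}\to z<\infty$, then*
$$\log T(\lambda)=-NI(x)-N\Psi(z)+o(N).$$
*Conditionally on $\lambda_1\ge\lambda$, the empirical law of the $Nv_i^2$ converges weakly in probability to $\mu_z$. If $\lambda N^{-3/4}\to\infty$, it converges to the point mass at $1$.*

*(iii) If $\lambda=a(N-1)$ with $a\in(0,1)$ fixed, and $b_a=\operatorname{artanh}a$, then*
$$\log T(\lambda)=-\binom N2(ab_a-\log\cosh b_a)+\frac N2\log\frac{4a}{a-(1-a^2)b_a}+o(N).$$

*Proof.* Write $\theta=b\sqrt N$. A direct calculation shows that
$$N\theta^2/4+\tfrac N2(1+\Omega+\log b-b\lambda)\tag{27}$$
has minimum $-NI(x)$ over $\theta\ge1$. The minimum is attained where $\theta_0+1/\theta_0=x$.

(i) Let $A=N^{-1}\sum w_i^2$. On $\mathcal G$,
$$U=N\theta^2/4-\theta^2A/4-\theta^4A^2/24+o(1).$$
Under $\sigma$, the variable $\sqrt N(A-3)$ is tight. For a standard normal $\xi$, Jensen's inequality in the radius of a Gaussian vector gives, for $t\ge0$,
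$$\mathbb E_\sigma e^{-t(1+2/N)A}\le(\mathbb Ee^{-t\xi^4/N})^N\le e^{-3t+Ct^2/N}.$$
Tightness gives a lower bound for $Z$. This inequality, with $A^2\ge6A-9$ and Lemma 2, gives the matching upper bound. Thus
$$Z\sim e^{N\theta^2/4-3\theta^2/4-3\theta^4/8}.$$
On $\mathcal G$ we also have $m-Nb\prec Nb^3+b$. So (14) gives $\theta-\theta_0\prec x^3/N$. Replacing $\theta$ by $\theta_0$ changes the exponent by $\prec x^6/N$, which is $o(1)$. Now use $\theta_0^2=x^2-2+o(1)$ and $\theta_0^4=x^4-4x^2+2+o(1)$.

(ii) Here $Nb^4\to z^4$. By (8), along a subsequence $\mu$ converges together with its moments. Let $m_2$ be the limiting second moment. In (7), $g''\to-z^4m_2/6$ locally uniformly, and $g''$ is bounded. The slope $g'(0)$ stays bounded, since otherwise the mean would tend to $0$ or $\infty$. So the limit has density proportional to
$$w^{-1/2}\exp(-\alpha w-z^4m_2w^2/12).\tag{28}$$
This is the Euler–Lagrange equation of the strictly convex problem defining $\Psi$. Hence the limit is its unique minimizer $\mu_z$.

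Dominated convergence in (9) gives $\log Z=N\theta^2/4-N\Psi(z)+o(N)$. This holds both at the true minimizer and at $\theta_0$. Comparison with (27) proves the formula for $T$.

By (26) and Theorem 9, events of $S$ that are overwhelming under $Q$ remain so under $\mathbb P(\cdot\mid\lambda_1\ge\lambda)$. Under $Q$, we have $\min_\pm|u\pm v|=o(1)$ and $r\prec N^{-1/2}$ with overwhelming probability. This proves the eigenvector statement for finite $z$. When $Nb^4\to\infty$, (8) gives $\varsigma\to0$, which proves the remaining case.

(iii) Now $b-b_a\prec1/N$. Near $w=1$, the ratio $g''/N$ tends to $-c_a$, where $c_a=b_a(a-(1-a^2)b_a)/4$. By (8), the standardized density of $\mu$ converges to the normal density, and $Nc_a\varsigma^2\to1$. Expanding $K$ to second order, and using dominated convergence for the entropy, we get
$$\mathcal F=\binom N2\log\cosh b+N\log\varsigma-\frac N2+o(N).$$
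Insert this and $\Omega=\log\lambda+o(1)$ in (2). ∎

## VI. Comments

In the variable $y=\pm\sqrt w$, the law (28) is a quartic Gibbs law. It is Gaussian at $z=0$, while $\Psi(z)>0$ for $z>0$. Thus the Gaussian rate of [5] stays correct to $o(N)$ for $\sqrt N\log N\le\lambda\ll N^{3/4}$, and fails at order $N$ when $\lambda\asymp N^{3/4}$. The cause is the quartic term of $\log\cosh$, which penalizes unequal components of the eigenvector. It is the term singled out in [2], and the coefficient $3/8$ of the function $h$ there reappears in Corollary 10(i).

The second crossover comes from the integrality of $M$, the number of entries that disagree with the sign pattern of the eigenvector. Successive values of $M$ give peaks a distance about $4/N$ apart. Fluctuations of the degrees give each peak a width about $(4/N)\sqrt{s/2}$. The peaks therefore merge as $s\to\infty$, where $\Theta\to1$. For each fixed $s>0$ the modulation survives in the limit, and as $s\downarrow0$ its profile tends to a comb of delta functions.

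## VII. Conclusions

For $\sqrt N\log N\le\lambda\le N-\delta\sqrt N$, the tail of the AED of the random sign ensemble is given by (2) and (9) with vanishing relative error. The same holds for the negative tail, since $S$ and $-S$ have the same law. The formula locates the passage from Gaussian eigenvectors to sign eigenvectors, and it describes the broadening and merging of the peaks at the top of the spectrum.

The regions $\lambda<\sqrt N\log N$ and $N-\lambda=o(\sqrt N)$ are not covered. Nor are biased signs: the proof of Lemma 2 uses the product formula for $\cosh$, and for biased entries the eigenvector can localize [8].

## Appendix. Proof of Lemma 3

*Existence.* Let $\mathcal C$ be the set of laws on $[0,\infty)$ with mean one and $\int e^{w/4}\le\sqrt2$. It is convex and weakly compact. Insert a member of $\mathcal C$ on the right side of (7).

The mean of the resulting law decreases continuously and strictly from $\infty$ to $0$ as $\alpha$ runs over $(-b/2,\infty)$. So a unique $\alpha$ gives mean one. The integral term in $g$ is at most $Nb\sqrt w$. By dominated convergence, the resulting law depends continuously on the input.

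The function $g$ is concave. Hence the density of this law with respect to $\gamma$ is log-concave, and exceeds one only on an interval. The two laws have equal means, so $\gamma$ dominates in the convex order. In particular the image lies in $\mathcal C$ and has variance at most $2$. The Schauder–Tychonoff theorem gives a fixed point.

*Bounds.* For any solution, write $d\mu/dw=c_0w^{-1/2}\pi(w)$, where $\pi\propto e^g$ is a log-concave probability density. By Hölder's inequality, $c_0=\int\sqrt w\,d\mu\in[3^{-1/2},1]$. The mean $m_0$ and standard deviation $\varsigma_0$ of $\pi$ satisfy $1\le m_0\le C$ and $\varsigma_0\le C$.

Every log-concave density on the line obeys [20]
$$\pi(w)\le C\varsigma_0^{-1}e^{-c|w-m_0|/\varsigma_0},\qquad \pi(w)\asymp\varsigma_0^{-1}\ \text{ for }|w-m_0|\le c\varsigma_0 .$$
By the first bound, $(w-m_0)/\varsigma_0$ has bounded second moment under $\mu$, and its density is bounded in $L^{3/2}$. Therefore $|m_0-1|\le C\varsigma_0$ and $\varsigma\asymp\varsigma_0$. This proves the first part of (8).

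The second bound gives $\varsigma_0^2\inf_{w\le C}|g''(w)|\le C$. The law $\mu$ gives mass at least $c$ to an interval $[\frac12,C]$, and $-\ell''(t)\ge(a_1+t)^{-2}$. So $|g''|\ge cNb^4(1+b)^{-4}$ on bounded sets. This proves the second part of (8). ∎
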